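# Evaluation complexity of the non-linear ℓ₁ problem and of its Huber approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pınar and Hartmann (2006) gave local rate of convergence results for the Huber approximation to the non-linear ℓ₁ problem. We ask how many evaluations of single residuals a randomized method needs to reach an ε-KKT point, and how many the approximation can save. For $m$ residuals with Lipschitz gradients in $n\le m$ variables, the ℓ₁ problem has complexity of exact order $m+m^{3/4}n^{1/4}\varepsilon^{-2}$. With Lipschitz derivatives of order $p$ the exact order is $m+m^{1-\alpha}n^{\alpha}\varepsilon^{-(p+1)/p}$, where $\alpha=1/(2p+2)$. For first-order methods we also determine the complexity of the Huber problem within a factor $(\log m)^{1/4}$, for all thresholds up to the one at which it falls to $m+m^{1/2}\varepsilon^{-2}$. The lower bounds require ε to be small and $n$ to exceed a constant times $\log^2(m/\varepsilon)$. Only evaluations are counted, and no bound on the size of the gradients is assumed.

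*Keywords:* Nonlinear programming; Non-differentiable optimization; Huber M-estimator; Evaluation complexity; Variance reduction

## 1. Introduction

In this paper we study the worst-case cost of fitting a non-linear model by least absolute deviations. Given smooth residuals $c_1,\dots,c_m:\mathbb R^n\to\mathbb R$ and a threshold $\mu\ge0$, let

$$\Phi(x)=\frac1m\sum_{i=1}^m\phi_\mu(c_i(x)),\qquad \phi_\mu(t)=\begin{cases}t^2/(2\mu),&|t|<\mu,\\ |t|-\mu/2,&|t|\ge\mu.\end{cases}\tag{1}$$

For $\mu=0$ this is the ℓ₁ function, and for $\mu>0$ it is the Huber approximation.

Pınar and Hartmann (2006) compared a Huber algorithm with the direct method of Hald and Madsen (1985) by counting function and Jacobian evaluations. They found that the early, global phase can dominate the count, and they left the choice of the initial threshold to further research. Their comparison raises two questions. How many evaluations does the ℓ₁ problem require? How does this number change with μ?

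Suppose that the $p$th derivative of each $c_i$ is $L$-Lipschitz, and that the starting value of Φ is within Δ of its infimum. An *evaluation* returns one residual and its derivatives up to order $p$ at one point. For an accuracy ε put

$$r=(\varepsilon/L)^{1/p},\quad N=\frac{\Delta}{\varepsilon r},\quad \tau=\frac{\mu}{\varepsilon r},\quad \nu=\min\{m,n\},\quad M=\frac m\nu.\tag{2}$$

For $p=1$ we have $N=L\Delta/\varepsilon^2$ and $\tau=L\mu/\varepsilon^2$. Earlier work falls into four groups.

1. *Gauss–Newton type methods.* These go back to Osborne and Watson (1971) and evaluate all residuals at every step. Regularized versions need $O(\varepsilon^{-2})$ steps (Cartis et al., 2011; Drusvyatskiy and Paquette, 2019), which gives $O(m+mN)$ evaluations.
2. *Smoothing methods.* The Huber approximation was applied to this problem by Tishler and Zang (1982). For residuals with bounded gradients, Drusvyatskiy and Paquette (2019) combine smoothing with incremental methods and use $\tilde O(m\varepsilon^{-2}+m^{1/2}\varepsilon^{-3})$ basic operations.
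3. *Stochastic methods.* Davis and Drusvyatskiy (2019) obtain $O(\varepsilon^{-4})$, with a constant that depends on the size of the gradients. They ask whether the improvements known for smooth finite sums extend to non-smooth weakly convex problems, of which (1) is a basic example.
4. *Variance reduction.* For averages of smooth functions the order is $m+m^{1/2}N$ when $p=1$ (Fang et al., 2018; Zhou et al., 2020; Peng et al., 2026). Wu et al. (2026) settle higher orders; for $p=2$ the order is $m+m^{3/4}N$. Zhang and Xiao (2022) obtain $O(m+m^{4/5}\varepsilon^{-2})$ when a non-smooth function is applied after the averaging. In (1) it is applied before.

The present paper adds the following results. The upper bounds hold for all $m,n,N$. The lower bounds hold for all randomized algorithms when $N\ge C$ and $\nu\ge C\log^2(mN)$, where $C$ depends only on $p$.

- For every $p\ge1$, the ℓ₁ problem has complexity of exact order $m+mN/M^{1/(2p+2)}$. This is $m+m^{3/4}\nu^{1/4}N$ with gradients and $m+m^{5/6}\nu^{1/6}N$ with Hessians. To our knowledge these are the first bounds for the ℓ₁ problem in which the coefficient of $N$ is sublinear in $m$. They also show that the rates for smooth sums cannot be attained.
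- For $p=1$ and $\tau\le m\nu$, the complexity of the Huber problem is given by the table below. The upper and lower bounds differ by $O((\log 2m)^{1/4})$, and only by a constant in the first row.

| Threshold | Number of evaluations |
|---|---|
| $0\le\tau\le M^{1/2}$ | $m+m^{3/4}\nu^{1/4}N$ |
| $M^{1/2}\le\tau\le M$ | $m+m\,\tau^{-1/2}N$ |
| $M\le\tau\le m\nu$ | $m+m^{3/4}\nu^{1/4}\tau^{-1/4}N$ |

Approximating the ℓ₁ problem at accuracy ε calls for τ of order one. In the worst case, smoothing therefore saves at most a constant factor until the threshold is about $(m/\nu)^{1/2}$ times larger than that.

Several ideas are borrowed. Nested reference points are due to Zhou et al. (2020), and Taylor-corrected estimators appear in Zhang and Xiao (2022). Chains of hidden directions are used by Carmon et al. (2020). Hiding a direction in slightly biased signs is familiar from linear ℓ₁ regression (Chen and Dereziński, 2021) and is used for smooth sums by Peng et al. (2026). For a single smooth function, lower bounds in fixed dimension, including recursive constructions, appear in arXiv:2612.39689 and arXiv:2612.42959. The new ingredients here are a sampled model of the values of (1), with a separate Huber threshold at each level, and a way to hide a long sequence of independent regression problems in the same $m$ residuals.

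Section 2 describes the algorithm, Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 2. The proposed algorithm

Norms are Euclidean, and $B(a,\rho)$ is a closed ball. The norm $\|\nabla^qc\|$ is the largest absolute $q$th derivative along a unit vector, which equals the multilinear operator norm. The letters $C$ and $c$ denote positive constants that depend only on $p$. We assume:

**A1** Each $c_i$ is $p$ times differentiable and $\nabla^pc_i$ is $L$-Lipschitz on $\mathbb R^n$.

**A2** $\Phi(0)-\inf\Phi\le\Delta$.

We call $x$ an *ε-KKT point* if there are multipliers $\lambda_i\in[-1,1]$ such that

$$\Big\|\frac1m\sum_i\lambda_i\nabla c_i(x)\Big\|\le\varepsilon,\qquad \frac1m\sum_i\Big[\phi_\mu(c_i(x))+\frac\mu2\lambda_i^2-\lambda_ic_i(x)\Big]\le\varepsilon r.\tag{3}$$

Each bracket is non-negative and vanishes exactly when $\lambda_i\in\partial\phi_\mu(c_i(x))$. In particular, for $\mu>0$, any point with $\|\nabla\Phi(x)\|\le\varepsilon$ satisfies (3).

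For $p=1$, (3) is a form of the usual stationarity criterion. Taylor's formula shows that (3) puts $x$ within $3\varepsilon/L$ of the minimizer of $\Phi+L\|\cdot-x\|^2$. It also shows that a Gauss–Newton step with regularization $\frac L2\|\cdot\|^2$ and length at most $\varepsilon/(2L)$ ends at a point satisfying (3).

The *complexity* $\mathcal C$ is the least number of evaluations with which some randomized algorithm returns an ε-KKT point with probability at least $2/3$ on every instance satisfying A1–A2. The algorithm knows $m,n,p,L,\Delta,\varepsilon,\mu$.

Dividing $x$ by $r$, and $c_i$ and μ by $\varepsilon r$, we may assume

$$L=\varepsilon=r=1,\qquad\Delta=N,\qquad\mu=\tau.$$

The Taylor polynomial $P_i(\cdot\,;a)$ of $c_i$ of degree $p$ at $a$ then satisfies

$$|P_i(x;a)-c_i(x)|\le\|x-a\|^{p+1},\qquad\|\nabla P_i(x;a)-\nabla c_i(x)\|\le\|x-a\|^p.\tag{4}$$

Put $\rho=1/128$, $\delta=\rho^{p+1}$, $\delta_j=(2^j\rho)^{p+1}$, $S=\lceil N/\delta\rceil$ and

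$$K_1^2=\min\{\tau,\ (\tau M/\log 2m)^{1/2},\ m\}.$$

The algorithm uses levels $j=0,\dots,J$ with thresholds $\mu_j$. There are two settings, in which $c_0\in(0,1]$ is a sufficiently small constant depending only on $p$.

- *Setting I (any $p$ and μ).* $J$ is the largest non-negative integer with $2^{(p+1)J}\le c_0(m/n)^{1/2}$, or $0$ if there is none. All $\mu_j$ equal μ.
- *Setting II ($p=1$ and $c_0K_1^2\ge1$).* $J$ is the largest integer with $4^J\le c_0K_1^2$, and $\mu_j=\mu-\delta_j$. Note that $\delta_J\le\mu/2$.

**Algorithm**

*Step 0.* Set $x_0=0$. For each $j<J$, partition $\{1,\dots,m\}$ into $\lceil m/3^{J-j}\rceil$ groups of size at most $3^{J-j}$.

*Step 1.* For $k=0,\dots,S-1$ do the following.

*Step 1.1.* For each $j\le J$ such that $2^j$ divides $k$, set $a_j=x_k$. If $2^J$ divides $k$, evaluate all residuals at $a_J$.

*Step 1.2.* For each $j<J$ such that $2^j$ divides $k$, draw an index $i(I)$ uniformly and independently from every group $I$ of level $j$. Evaluate these residuals at $a_j$ and $a_{j+1}$.

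*Step 1.3.* Put $D_{j,i}(x)=\phi_{\mu_j}(P_i(x;a_j))-\phi_{\mu_{j+1}}(P_i(x;a_{j+1}))$. Let $x_{k+1}$ minimize over $B(x_k,\rho)$ the model

$$\hat\Phi_k(x)=\frac1m\sum_i\phi_{\mu_J}(P_i(x;a_J))+\sum_{j<J}\ \sum_{I\text{ of level }j}\frac{|I|}m\,D_{j,i(I)}(x).\tag{5}$$

*Step 2.* Draw $k$ uniformly from $\{0,\dots,S-1\}$ and evaluate all residuals at $x_k$. Return a minimizer $\hat x$ over $B(x_k,\rho)$ of

$$\frac1m\sum_i\phi_\mu(P_i(x;x_k))+61\,\delta\rho^{-2}\|x-x_k\|^2.\tag{6}$$

**Remark 1.** In both settings $2^J\le m$. A block of $2^J$ iterations costs at most $m+\sum_{j<J}2^{J-j+1}(m3^{j-J}+1)\le9m$ evaluations. The total is thus at most $C(m+mN2^{-J})$.

**Remark 2.** The functions (5) and (6) are explicit piecewise polynomials, so minimizing them takes no evaluations. They need not be convex, and we make no claim about the arithmetic cost of these global minimizations.

**Remark 3.** In Setting II, older linearizations receive smaller thresholds. A residual in the linear part of $\phi_\mu$ is then in the linear part at every level. This lets us charge the sampling error to the curvature of Φ.

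## 3. Convergence and complexity of the algorithm

**Theorem 1.** *Under A1–A2 the following hold.*

(a) *For all $p\ge1$ and $\mu\ge0$, $\ \mathcal C\le C\,(m+mN/M^{1/(2p+2)})$.*

(b) *For $p=1$ and $\mu>0$, $\ \mathcal C\le C\,(m+mN/K_1)$.*

We begin with a sampling estimate. Fix a partition into groups of size at most $g$ and draw one index from each group. For $v\in\mathbb R^m$ put

$$Z(v)=\sum_I\frac{|I|}m\,v_{i(I)}-\frac1m\sum_iv_i,\qquad\|v\|_m^2=\frac1m\sum_iv_i^2.$$

Call a family $\mathcal V\subset\mathbb R^m$ *tame* if it has at most $2n$ real parameters and each coordinate is piecewise polynomial in them, of degree at most $2p$. The pieces of each coordinate must be determined by the signs of at most eight polynomials of degree at most $p$.

**Lemma 1.** *Let $\mathcal V$ be tame.*

(a) *If $\mathcal V\subset[-1,1]^m$, then $\mathbb E\sup_{\mathcal V}|Z(v)|\le Cg\,(n/m)^{1/2}$.*

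(b) *The quantity $Y=\sup_{v\in\mathcal V\setminus\{0\}}|Z(v)|/\|v\|_m$ satisfies $\mathbb EY^2\le Cg^2\log(2m)/M$.*

**Proof.** We use three known facts.

- A class of sets with $n'$ real parameters, whose membership test is a Boolean formula in $s$ polynomial inequalities of degree at most $e$, has VC dimension $O(n'\log(2es))$ (Goldberg and Jerrum, 1995, Theorem 2.2).
- Functions bounded by one whose subgraphs have VC dimension at most $V\ge1$ are covered by $(C/t)^{CV}$ balls of radius $t\le1$ in $L_2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7).
- For a process with sub-Gaussian increments, the $L_2$ norm of the largest increment is at most a constant times $\int\sqrt{\log\mathcal N(t)}\,dt$, where $\mathcal N$ is the covering number (Dudley's inequality; ibid., Section 2.2).

View vectors as functions of $i$. By the first fact, the scalar multiples of members of $\mathcal V$ have subgraphs of VC dimension at most $Cn$. By Hoeffding's lemma, the linear process $Z(v)$ is sub-Gaussian with variance parameter

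$$\sum_I(g/m)^2\max_{i\in I}v_i^2\le g^2\|v\|_m^2/m.$$

The other two facts, applied to $\mathcal V\cup\{0\}$, give (a).

The vectors $v/\|v\|_m$ have entries bounded by $\sqrt m$, so their covering numbers are at most $(C\sqrt m/t)^{Cn}$. Hence $\mathbb EY^2\le Cg^2n\log(2m)/m$. This proves (b) for $n\le m$. For $n>m$ use the trivial bound $Y\le g$. □

**Proof of Theorem 1.** Use Setting I for (a) and Setting II for (b). If $c_0K_1^2<1$, then (b) follows from (a). By Remark 1, it suffices to show that $\hat x$ satisfies (3) with probability at least $2/3$.

Let $x_k^*$ minimize Φ over $B(x_k,\rho)$, and put

$$\gamma_k=\Phi(x_k)-\Phi(x_k^*),\qquad\gamma_k'=\Phi(x_{k+1})-\Phi(x_k^*).$$

Let $\bar\gamma$ and $\bar\gamma'$ be their expectations averaged over $k<S$. These are finite, because the algorithm has finitely many outcomes. Since $\sum_k(\gamma_k-\gamma_k')\le N$,

$$\bar\gamma\le\bar\gamma'+\delta.\tag{7}$$

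Let $Z_j$ be the sampling functional of level $j$, and let $D_j=(D_{j,i})_i$. With exact averages, (5) would telescope to $\frac1m\sum_i\phi_{\mu_0}(P_i(x;x_k))$. This is within $2\delta$ of Φ on $B(x_k,\rho)$, by (4) and the bound $|\phi_{\mu_0}-\phi_\mu|\le\delta/2$. As $\hat\Phi_k(x_{k+1})\le\hat\Phi_k(x_k^*)$, we get

$$\gamma_k'\le4\delta+\sum_{j<J}\big|Z_j\big(D_j(x_{k+1})-D_j(x_k^*)\big)\big|.\tag{8}$$

A sample of level $j$ is kept for a *period* of at most $2^j$ iterations. During this period $a_j$ and $a_{j+1}$ are fixed, and

$$B(x_k,\rho)\subset X_j:=B(a_j,2^j\rho)\subset B(a_{j+1},2^{j+1}\rho).$$

Both $X_j$ and $D_j$ are determined before the sample is drawn. Lemma 1 therefore applies conditionally on the past, with $g=3^{J-j}$.

*Setting I.* The family $\{D_j(x):x\in X_j\}$ is tame, and its entries are bounded by $\delta_j+\delta_{j+1}$. The expectation of the sum in (8) is at most

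$$C\sum_{j<J}3^{J-j}\delta_j(n/m)^{1/2}\le Cc_0\delta\le\delta.$$

Thus $\bar\gamma\le6\delta$ by (7).

*Setting II.* Put $\lambda_i(x)=\phi_\mu'(c_i(x))$ and $d(x,x')=\sqrt\mu\,\|\lambda(x)-\lambda(x')\|_m$. Since $\phi_\mu$ is convex with a $(1/\mu)$-Lipschitz derivative,

$$\tfrac12\phi_\mu(s)+\tfrac12\phi_\mu(t)\ge\phi_\mu\big(\tfrac{s+t}2\big)+\tfrac\mu8\big(\phi_\mu'(s)-\phi_\mu'(t)\big)^2.$$

For $x\in B(x_k,\rho)$, the mean of $c_i(x)$ and $c_i(x_k)$ is within $\delta/8$ of the value of $c_i$ at the midpoint. The value of Φ at the midpoint is at least $\Phi(x_k^*)$. It follows that

$$d(x,x_k)^2\le\omega_k^2:=4\gamma_k+4\gamma_k'+\delta\qquad\text{for }x\in\{x_{k+1},x_k^*\}.\tag{9}$$

Next we bound the increments of $D_j$. Let $l\in\{j,j+1\}$ and $|e|\le\delta_l$. Because $\mu_l=\mu-\delta_l\ge\mu/2$,

$$|\phi_{\mu_l}'(t+e)-\phi_\mu'(t)|\le\begin{cases}4\delta_l/\mu,&|t|<\mu,\\0,&|t|\ge\mu.\end{cases}\tag{10}$$

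Write $e(x)=P_i(x;a_l)-c_i(x)$ and $E(x)=\phi_{\mu_l}(c_i(x)+e(x))-\phi_\mu(c_i(x))$. Take $x,x'\in X_j$ with $\|x-x'\|\le\rho$, so that $|e(x)-e(x')|\le2^l\delta$ by (4). Change first the argument $c_i$ and then the argument $e$, and integrate (10) in each case. This gives

$$\big|E(x)-E(x')-\lambda_i(a_j)(e(x)-e(x'))\big|\le4\delta_l|\lambda_i(x)-\lambda_i(x')|+2^l\delta\Big(|\lambda_i(x')-\lambda_i(a_j)|+\frac{4\delta_l}\mu\Big).$$

The function $D_{j,i}$ is the difference of the functions $E$ for $l=j$ and $l=j+1$. Hence

$$D_{j,i}(x)-D_{j,i}(x')=w_i^{\mathrm T}(x-x')+v_i(x,x'),\qquad w_i=\lambda_i(a_j)\big(\nabla c_i(a_j)-\nabla c_i(a_{j+1})\big),$$

where $\|w_i\|\le2^j\rho$ and, since $2^j\delta/\sqrt\mu\le\sqrt\delta$,

$$\|v(x,x')\|_m\le\frac{C\delta_j}{\sqrt\mu}\Big(d(x,x')+2^{-j}d(x',a_j)+\sqrt\delta\Big).\tag{11}$$

The family $v(x,x')$ is tame. Let $Y_j$ be the corresponding quantity in Lemma 1(b).

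Let $\bar\omega_{k,j}^2$ be $2^{-j}$ times the sum of $\omega_{k'}^2$ over the level-$j$ period containing $k$. Then $\sum_k\bar\omega_{k,j}^2\le\sum_k\omega_k^2$. By (9) and the triangle and Cauchy–Schwarz inequalities, $2^{-j}d(x_k,a_j)\le\bar\omega_{k,j}$. Apply (11) with $x'=x_k$ and $x\in\{x_{k+1},x_k^*\}$. The $j$th term of (8) is then at most

$$2\rho\|Z_j(w)\|+CY_j\,\delta_j\mu^{-1/2}(\omega_k+\bar\omega_{k,j}),$$

where $Z_j$ acts on the vectors $w_i$ componentwise.

By independence of the groups, $\mathbb E\|Z_j(w)\|^2\le3^{J-j}4^j\rho^2/m$. Put $\Omega^2=4\bar\gamma+4\bar\gamma'+\delta$. Average over $k$, apply Cauchy–Schwarz and Lemma 1(b), and sum the geometric series in $j$. For small $c_0$ we obtain

$$\bar\gamma'\le4\delta+C\delta\frac{2^J}{\sqrt m}+C\delta\,4^J\Big(\frac{\log 2m}{\mu M}\Big)^{1/2}\Omega\le5\delta+\delta\Omega\le6\delta+\frac{\Omega^2}{16}.$$

Together with (7), this gives $\bar\gamma\le14\delta$.

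*The final step.* In both settings, Markov's inequality shows that the index drawn in Step 2 has $\gamma_k<60\delta$ with probability at least $2/3$. In that case (6) exceeds $\Phi(x_k)-60\delta-\delta+61\delta=\Phi(x_k)$ on the boundary of the ball, and it equals $\Phi(x_k)$ at the center. So $\hat x$ is an interior minimizer.

The first-order condition yields $\lambda_i\in\partial\phi_\mu(P_i(\hat x;x_k))$ with $\|\frac1m\sum_i\lambda_i\nabla P_i(\hat x;x_k)\|\le122\rho^p$. By (4), the left-hand sides in (3) are at most $123\rho^p\le1$ and $2\delta\le1$. □

## 4. Lower bounds

We need one further assumption, in which $C_1$ is a sufficiently large constant depending only on $p$.

**A3** $N\ge C_1$ and $\nu\ge C_1\log^2(mN)$.

Define $K$ by

$$K^{p+1}=\max\big\{M^{1/2},\ \min\{\tau,(\tau M)^{1/2}\}\big\}.\tag{12}$$

**Theorem 2.** *Assume A3, and let either $\mu=0$ or $p=1$. Then the complexity of the class A1–A2 satisfies $\mathcal C\ge c\,(m+mN/K)$.*

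The hard instance is a sequence of linear regression problems, each of which takes order $m$ evaluations to solve. Solving one reveals a corridor along which its data are switched off and the data of the next are switched on. The corridors lower the objective by only $O(K)$ on average, so about $N/K$ problems fit into the gap $N$. A binary tree lets the corridors share variables.

### 4.1. The instances

We construct instances for a threshold $\mu\ge0$ and rescale them at the end. Write $\phi=\phi_\mu$. When $\mu=0$, read $\phi'(\beta)=1$ for all $\beta\ge0$. Put

$$F=1000,\quad k=\lfloor\nu/10^5\rfloor,\quad B=\lfloor m/(2k)\rfloor,\quad m'=kB,\quad\eta=200/\sqrt B.$$

By A3, $k$ is large. Thus $m/4\le m'\le m/2$, $\eta<1$ and $1/\eta\le C\sqrt M$. Define

$$\beta_0=\begin{cases}\mu+F^2/\eta,&\mu<F^4/\eta^2,\\F^2\sqrt\mu/\eta,&\mu\ge F^4/\eta^2,\end{cases}\qquad\kappa_0=\phi'(\beta_0),\qquad G=\frac{F\sqrt k}{\eta\kappa_0}.\tag{13}$$

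In the first case $\kappa_0=1$. In the second case $\beta_0\le\mu$ and $\kappa_0=\beta_0/\mu$. Let $R=\beta_0^{1/(p+1)}\ge1$ and $R_j=(3/2)^jR$.

Take a complete binary tree of height $\ell\ge0$. Its leaves have height $0$ and are numbered $t=1,\dots,T=2^\ell$ from left to right. For $t<T$, let $v(t)$ be the lowest common ancestor of the leaves $t$ and $t+1$. Every internal node is $v(t)$ for exactly one $t$.

The variables are $x=(y,z_1,\dots,z_\ell)$, where $y\in\mathbb R^k$, $z_j\in\mathbb R^d$ and $d=\lceil64\log(10mT)\rceil$. Split $\{1,\dots,m'\}$ into $k$ blocks of size $B$, and let $q(i)$ be the block containing $i$.

*Random data.* Draw independent uniform *keys* $\theta_t\in\{\pm k^{-1/2}\}^k$ for $t\le T$ and $u_t\in\{\pm d^{-1/2}\}^d$ for $t<T$. Given the keys, draw independent signs $s_i^t\in\{\pm1\}$, $i\le m'$, with means $\eta\sqrt k\,(\theta_t)_{q(i)}$. Let $\bar s^t\in\mathbb R^k$ be the vector of block means, and put $b_t=(G/k)\bar s^t$. Call the data *regular* if

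$$\|\kappa_0b_t-F\theta_t\|\le10\qquad\text{for all }t.\tag{14}$$

*Weights.* Let $\langle z\rangle=(1+\|z\|^2)^{1/2}$. For a unit vector $u$, let $\sigma(u,z)=u^{\mathrm T}z-\langle z\rangle/2$. Its derivatives in $z$ satisfy

$$\|\nabla\sigma\|\le\tfrac32,\qquad u^{\mathrm T}\nabla\sigma\ge\tfrac12,\qquad\|\nabla^q\sigma\|\le C\langle z\rangle^{1-q}\quad(1\le q\le p+1).\tag{15}$$

For a node $v=v(t)$ of height $j$, write $u_v=u_t$ and $\sigma_v=\sigma(u_v,z_j)$. We say that $x$ *hits* $u_t$ if $\sigma_{v(t)}\ge0$, and that it hits $\theta_t$ if $\sigma(\theta_t,y)\ge0$.

Fix a $C^\infty$ function $h$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$ and $0\le h'\le2$. For an internal node $v$ of height $j$, with left child $v^-$ and right child $v^+$, put

$$a_v^-=\big(1-h(\sigma_v/R_j-1)\big)^{p+1},\qquad a_v^+=h(\sigma_v/R_j-2)^{p+1},\qquad\pi_{v^\pm}=\pi_va_v^\pm,$$

starting from $\pi_{\rm root}=1$. The weight $a_v^-$ vanishes with all its derivatives where $\sigma_v\ge2R_j$, and $a_v^+$ does so where $\sigma_v\le2R_j$. Hence, at each point and each height, all the functions $\pi_v$ except at most one vanish with all their derivatives.

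*Corridors and gates.* Let $A\ge1$ be a constant depending only on $p$, to be fixed in Lemma 3. Put

$$\Psi_j(s)=A\int_0^sh(s')\,h(3R_j+1-s')\,ds',\qquad W_0=0,\qquad W_j=2W_{j-1}+4AR_j.$$

Then $0\le\Psi_j\le4AR_j$, $\Psi_j'=A$ on $[1,3R_j]$, and $W_j\le CA2^jR$. Let $\psi(s)=30(1+\tanh s)$, so that $0\le\psi\le60$, $\psi'>0$, and $\psi'\ge12$ on $[-1,1]$.

For an internal node $v$ of height $j$, let

$$U_v=(1-a_v^+)W_{j-1}+4AR_j-\Psi_j(\sigma_v).$$

Define

$$V=\sum_{v\text{ internal}}\pi_vU_v,\qquad\Gamma=\sum_{t<T}\pi_t\,h(\sigma(\theta_t,y))\,\psi(\sigma_{v(t)}),\qquad\beta=\beta_0\sum_{t\le T}\pi_t.$$

Equivalently $V=V_{\rm root}$, where $V_v=0$ at a leaf and

$$V_v=W_{j-1}+4AR_j-\Psi_j(\sigma_v)+a_v^-V_{v^-}-a_v^+(W_{j-1}-V_{v^+}).\tag{16}$$

By induction, $0\le V_v\le W_j$.

*Residuals.* The first $m'$ residuals are

$$c_i(x)=Gy_{q(i)}-\beta_0\sum_{t\le T}\pi_ts_i^t.\tag{17}$$

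The next $m'$ residuals are all equal to

$$H(x)=H_0+V-\Gamma-\phi(\beta)+\tfrac12\|y\|^2+4\sum_j\langle z_j\rangle,\tag{18}$$

and the remaining ones are zero. Apart from $\|y\|^2/2$, the terms of $H$ are bounded below and have bounded gradients. We may therefore fix a non-random $H_0$ such that $H\ge\mu+\|\nabla H\|$ everywhere.

### 4.2. Smoothness and KKT points

**Lemma 2.** *The residuals satisfy A1 with a constant $L_0\ge1$ depending only on $p$ and $A$. With constants independent of $A$,*

$$\|\nabla\Gamma\|\le C,\qquad\|\nabla_y\Gamma\|\le180,\qquad\|\nabla\beta\|\le C\beta^{p/(p+1)}.\tag{19}$$

**Proof.** The weights at height $j$ vary only where $\|z_j\|\ge\sigma_v\ge R_j$. By (15), their derivatives of order $q\le p+1$ are at most $CR_j^{-q}$. Since $\sum_{j'>j}1/R_{j'}\le2/R_j$, Leibniz' rule gives

$$\|\nabla^q\pi_v\|\le CR_j^{-q}\qquad\text{for every node }v\text{ of height }j.$$

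Only one leaf contributes at each point. So β and the residuals (17) have $(p+1)$st derivatives bounded by $C\beta_0R^{-p-1}=C$. Likewise, the derivatives of Γ up to order $p+1$ are bounded by $C$, and $\|\nabla_y\Gamma\|\le60\cdot2\cdot\frac32=180$.

Each $\pi_t$ is the $(p+1)$st power of a non-negative function whose gradient is at most $C/R$. This gives the last bound in (19).

If $\mu=0$, then $\phi(\beta)=\beta$. If $\mu>0$ and $p=1$, then $\phi'(\beta)\nabla\beta$ is Lipschitz with a constant $C$, because $\|\nabla^2\beta\|\le C$ and $\|\nabla\beta\|^2/\mu\le C$ wherever $\beta\le\mu$.

It remains to treat $V$; here the constants may depend on $A$. For a node of height $j$ and $0\le q\le p+1$,

$$\|\nabla^qU_v\|\le C(W_jR_j^{-q}+1),\qquad W_jR_j^{-p-1}\le W_jR_j^{-2}\le C(8/9)^j.$$

Expand the $(p+1)$st derivative of $\pi_vU_v$ along a unit vector whose $z_j$ component is $e_j$. The term with all derivatives on $U_v$ is at most $C\|e_j\|^{p+1}$, since $U_v$ depends only on $z_j$. Every other term is at most $C((8/9)^j+1/R_j)$. One node contributes at each height, and these bounds have a bounded sum over $j$. Similarly, $\sum_j\langle z_j\rangle$ contributes at most $C\sum_j\|e_j\|^{p+1}\le C$. □

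**Lemma 3.** *There is a choice of $A$, depending only on $p$, with the following property. If the data are regular and $x$ satisfies (3) with both right-hand sides equal to $1/8$, then $x$ hits $\theta_T$.*

**Proof.** For a copy of $H$, the bracket in (3) equals

$$(1-\lambda_i)\big(H-\mu(1+\lambda_i)/2\big)\ge(1-\lambda_i)\|\nabla H\|.$$

Resetting these multipliers to $1$ therefore changes the first expression in (3) by at most $1/8$. Write avg for the mean over $i\le m'$. Since $m/m'\le4$,

$$\|\nabla H+\operatorname{avg}\lambda_i\nabla c_i\|\le1,\qquad\operatorname{avg}\big[\phi(c_i)+\tfrac\mu2\lambda_i^2-\lambda_ic_i\big]\le1.\tag{20}$$

Let $t$ be the leaf with $\pi_t(x)>0$, or any leaf if there is none. Write $s_i=s_i^t$ and $b=b_t$. At $x$ we have $c_i=Gy_{q(i)}-\beta s_i$ and $\nabla_zc_i=-s_i\nabla_z\beta$. Put

$$w=\operatorname{avg}\lambda_i\nabla_yc_i,\qquad l=-\operatorname{avg}\lambda_is_i,\qquad\kappa=\phi'(\beta)\le\kappa_0,\qquad\xi=\kappa-l.$$

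By (19), the $y$ and $z$ parts of the first inequality in (20) give

$$\|w+y\|\le181,\qquad\Big\|\nabla_z\Big(V-\Gamma+4\sum_j\langle z_j\rangle\Big)-\xi\nabla_z\beta\Big\|\le1.\tag{21}$$

*(i) The term $\xi\nabla\beta$ is bounded.* Let $\Theta(y')=\operatorname{avg}\phi(Gy'_{q(i)}-\beta s_i)$. By convexity,

$$\Theta(y')\ge\phi(\beta)-\kappa b^{\mathrm T}y'.\tag{22}$$

We have $\operatorname{avg}\lambda_ic_i=w^{\mathrm T}y+\beta l$ and $\operatorname{avg}\lambda_i^2\ge l^2$. Also $\|\kappa b\|\le1010$ by (14). So (20)–(22) give

$$\phi(\beta)+\tfrac\mu2l^2-\beta l\le1+(w+\kappa b)^{\mathrm T}y\le1-\|y\|^2+1191\|y\|\le F^2.$$

If $\mu=0$, the left side is $\beta\xi$, and $0\le\xi\le2$. If $\mu>0$, the left side is $\mu\xi^2/2$ for $\beta<\mu$ and $\xi(\beta-\mu(1+l)/2)$ for $\beta\ge\mu$. Both expressions are at least $\beta\xi^2/2$, and in this case $p=1$. In all cases (19) yields $|\xi|\,\|\nabla\beta\|\le C$, with $C$ independent of $A$.

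*(ii) The point lies in no corridor.* We descend from the root. Suppose that we have reached an internal node $v$ of height $j$, and that the weights of all its ancestors are locally constant, with $\pi_v=1$. Near $x$, the function $V$ then depends on $z_j$ only through $V_v$. By (16), the derivative of $V_v$ with respect to $\sigma_v$ is at most $-\Psi_j'(\sigma_v)$.

If $1\le\sigma_v\le3R_j$, then by (15), (19) and (i), the $z_j$ block of the second vector in (21) has component at most $-A/2+C$ along $u_v$. Fix $A$ so that this is less than $-1$, which contradicts (21).

Hence either $\sigma_v<1$ and $a_v^-=1$ locally, or $\sigma_v>3R_j$ and $a_v^+=1$ locally. We continue with the corresponding child. The descent ends at the leaf $t$, with $\pi_t=1$ and $\beta=\beta_0$ near $x$.

*(iii) The regression problem at $t$ is solved.* Let $y^*=F\theta_t$, so that $|Gy_q^*|=F^2/(\eta\kappa_0)$ for every $q$. In the first case of (13) this equals $\beta_0-\mu$, and (22) is an equality at $y^*$. In the second case it equals $\sqrt\mu$, and $\phi'$ is $(1/\mu)$-Lipschitz. In both cases

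$$\Theta(y^*)\le\phi(\beta_0)-\kappa_0b^{\mathrm T}y^*+\tfrac12.$$

The inequality $\phi(s)\ge\lambda_is-\mu\lambda_i^2/2$ and (20) give $\Theta(y^*)\ge\Theta(y)-1+w^{\mathrm T}(y^*-y)$. Combining these bounds with (22), we find

$$(w+\kappa_0b)^{\mathrm T}(y^*-y)\le\tfrac32.$$

By (14) and (21), the vector $w+\kappa_0b$ is within $191$ of $y^*-y$. Hence $\|y-y^*\|\le192$, and (15) gives $\sigma(\theta_t,y)\ge499-288>1$.

*(iv) The leaf is the last one.* Suppose that $t<T$, and let $v=v(t)$ have height $j$. The descent turned left at $v$, so $\sigma_v<1$. By (ii) and (iii), the $z_j$ block of the second vector in (21) is

$$4z_j/\langle z_j\rangle-\big(\Psi_j'(\sigma_v)+\psi'(\sigma_v)\big)\nabla\sigma_v.$$

If $\sigma_v\ge-1$, its component along $u_v$ is at most $4-6=-2$.

If $\sigma_v<-1$, then $\|z_j\|>1/3$ and $z_j^{\mathrm T}\nabla\sigma_v=\sigma_v+1/(2\langle z_j\rangle)<0$. The component along $z_j/\|z_j\|$ then exceeds $4/\sqrt{10}>1$.

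Both cases contradict (21). So $t=T$, and (iii) completes the proof. □

### 4.3. The cost of finding the keys

Let $Q=\lfloor k/(16\eta^2)\rfloor=\lfloor m'/640000\rfloor$. By A3, $cm\le Q\le m$.

**Lemma 4.** *Let $k\ge d$. The data are regular with probability at least $0.9$. For any algorithm, the probability that one of its first $TQ$ evaluation points hits $\theta_T$ is at most $0.1$.*

**Proof.** Given $\theta_t$, the coordinates $X_q$ of $\sqrt B(\bar s^t-\eta\sqrt k\,\theta_t)$ are independent, centered and sub-Gaussian with variance parameter $1$. Thus $\mathbb Ee^{X_q^2/4}\le\sqrt2$, and $\Pr(\sum_qX_q^2>4k)\le e^{-k/2}$. The inequality $\sum_qX_q^2\le4k$ is exactly (14) for this $t$. As $Te^{-k/2}\le0.1$, the first claim follows.

Divide the evaluations into $T$ consecutive phases of length $Q$. In phase $t$, call the keys with index at least $t$ *late*. Let $\mathcal I_t$ be the instance obtained by replacing the function σ of every late key with the constant $-1$. It has two properties.

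- If $x$ hits no late key, then $\mathcal I_t$ agrees with the true instance near $x$. Indeed, $a_v^\pm$, $\Psi_j$ and $h$ are constant for negative σ, and each late factor $\psi(\sigma_{v(t')})$ is multiplied by $h(\sigma(\theta_{t'},y))=0$.
- In $\mathcal I_t$ we have $\pi_{t'}=0$ for $t'>t$, because the path to $t'$ turns right at the late node $v(t'-1)$. An evaluation of $\mathcal I_t$ therefore depends only on the keys and signs with index less than $t$, and on at most one entry of $s^t$.

Consider the modified run in which phase $t$ is answered from $\mathcal I_t$. It agrees with the true run until some point hits a key that is late in its phase. The key $\theta_T$ is late in every phase. So it suffices to bound the probability of such a hit in the modified run.

By Hoeffding's inequality, a point that is independent of a key hits it with probability at most $e^{-d/8}$. For a key $\theta_{t'}$ the bound is $e^{-k/8}$. The points of phase $t$ are independent of all late keys except $\theta_t$. Over all phases, these other keys contribute at most $2T^2Qe^{-d/8}$.

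For $\theta_t$, condition on the random bits of the algorithm and on all data with index less than $t$. Phase $t$ reads at most $Q$ entries of $s^t$. If these were fair signs independent of $\theta_t$, the probability of a hit would be at most $Qe^{-k/8}$.

The likelihood ratio of the actual law to this reference law is

$$\prod_i\big(1+\eta\sqrt k\,(\theta_t)_{q(i)}s_i^t\big),$$

where the product runs over the entries read. Under the reference law, each new factor has conditional second moment $1+\eta^2$. So the ratio has second moment at most $(1+\eta^2)^Q\le e^{k/16}$. By Cauchy–Schwarz, the actual probability of a hit is at most $\sqrt Q\,e^{-k/32}$.

The total is at most $2T^2Qe^{-d/8}+T\sqrt Q\,e^{-k/32}$, which is below $0.1$ by the choice of $d$. □

**Proof of Theorem 2.** We use the normalization $L=\varepsilon=1$. Build the instances with $\mu=\tau/(64L_0)$, and replace every residual $c_i(x)$ with $64L_0\,c_i(x/(8L_0))$. The new instances have threshold τ and satisfy A1 with $L=1$. Their ε-KKT points correspond to points of the original instances that satisfy (3) with right-hand sides $1/8$. By (12) and (13), $R\le CK$.

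For regular data, (22) gives $\Theta(y)-\phi(\beta)+\|y\|^2/2\ge-F^2$ at every point, and the left side vanishes at $y=0$. Also $0\le V\le W_\ell$ and $0\le\Gamma\le60$. So the rescaled instance satisfies A2 whenever

$$64L_0(W_\ell+F^2+60)\le N.$$

Let $\ell$ be the largest non-negative integer with this property; it exists by A3. Then $T\le N$. Maximality and the bound $W_{\ell+1}\le C2^\ell R$ give $T\ge c(1+N/K)$. Assumption A3 also gives $k\ge d$ and $k+\ell d\le n$. Any remaining variables are left unused.

Suppose that an algorithm makes fewer than $TQ$ evaluations, and count its output as one more evaluation point. By Lemmas 3 and 4, the probability that the data are regular and the algorithm succeeds is at most $0.1$. If the algorithm succeeded with probability $2/3$ on every admissible instance, this probability would be at least $0.6$. Hence $\mathcal C\ge TQ\ge c(m+mN/K)$. □

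Theorems 1 and 2 together give the results stated in the introduction.

**Corollary 1.** *Under A1–A3 the following hold.*

(a) *For $\mu=0$ and every $p\ge1$, the complexity $\mathcal C$ lies between two constant multiples of $m+mN/M^{1/(2p+2)}$.*

(b) *For $p=1$ and $0\le\tau\le m\nu$,*

$$c\Big(m+\frac{mN}K\Big)\le\mathcal C\le C\Big(m+\frac{mN}K(\log 2m)^{1/4}\Big).$$

*The logarithm can be omitted if $\tau\le\max\{M^{1/2},\,M/\log 2m\}$.*

Some points deserve further research. We do not know whether the bounds of Theorem 1 can be attained with convex subproblems only. Also open are the dependence on μ for $p\ge2$, the exact order when ν is below the bound in A3, and the need for the logarithm in Corollary 1(b).
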